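# A state dimension threshold for the stiffness of continuous methods for interior eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how stiff an ordinary differential equation (ODE) must be if it computes an interior eigenvector of a real symmetric $n\times n$ matrix. The methods considered are autonomous $C^1$ systems with $N$ state variables and $p$ matrix–vector products per evaluation, whose linearly stable equilibria are exactly the equilibria that deliver the wanted eigenvector. For a relative gap of order $\delta$, the system of Golub and Liao ($N=n$, $p=2$) has stiffness ratio $O(\delta^{-2})$ at the solution. It is proved that every such method with $N\le(2-\varepsilon)(n-9p)$, $0<\varepsilon\le1$, has worst-case stiffness ratio at least $c\,\varepsilon^{10}(p\delta)^{-2}$, with an absolute constant $c>0$. For $2\le p\le1/\delta$, the order $(p\delta)^{-2}$ is attained with $n-1$ variables, while $2n-2$ variables give $(p\delta)^{-1}$. In this class of methods, the squared gap therefore persists until the state is essentially doubled.

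*AMS classification:* 65F15; 65L04; 30C15

*Keywords:* Continuous method; Interior eigenvalue; Stiffness; Lower bound

## 1. Introduction

Consider a symmetric matrix $A\in R^{n\times n}$ with a single eigenvalue in a given interval $[a,b]$. After a shift and a scaling, we may suppose that $\|A\|_2\le1$ and $[a,b]=[-\delta/2,\delta/2]$. We take $0<\delta\le1/4$ and write

$$E_\delta=[-1,-\delta]\cup[\delta,1].\tag{1.1}$$

Let $\mathcal A_\delta$ be the set of symmetric matrices with one simple eigenvalue in $[-\delta/2,\delta/2]$ and all other eigenvalues in $E_\delta$. A unit eigenvector for the former eigenvalue will be called *wanted*.

Golub and Liao [5] compute a wanted vector by following an ODE in $R^n$ that minimizes $x^{\mathrm T}(A-aI)(A-bI)x$ over unit vectors. The same transformation is known in physics as spectrum folding [13]. Zhang and Liao [14] later analyzed the stability of this system and generalized it. Folding squares the gap, so the fastest and slowest time scales of the ODE can differ by a factor of order $\delta^{-2}$. Damped second-order systems, which go back to Polyak [10] and were applied to eigenvalue problems in [6,7], reduce such a ratio to its square root at the price of a second state vector. It is natural to ask whether something cheaper would do. One might replace folding by a different vector field, add nonsymmetric couplings, or keep a velocity in a subspace only.

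The closest lower bounds known to us concern stationary iterations for positive definite quadratics. Arjevani, Shalev-Shwartz and Shamir [1] bound the rate of methods that store $k$ vectors in terms of the $k$th root of the condition number, under structural assumptions on the coefficient matrices. Ugrinovskii, Petersen and Shames [12] show that Polyak's method is optimal among multistep methods with scalar coefficients and any memory. Neither result treats an indefinite spectrum, or arbitrarily coupled states of dimension between $n$ and $2n$.

In this paper, we allow any autonomous $C^1$ system with $N$ state variables that accesses $A$ through $p$ products per evaluation. We require its linearly stable equilibria to be exactly the equilibria that deliver a wanted vector. Each such method is converted into a matrix polynomial (Section 2). Our main result (Section 3) is that, for $0<\varepsilon\le1$, the worst stiffness ratio $S$ at the solution satisfies

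$$S\ge\frac{c\,\varepsilon^{10}}{(p\delta)^2}\qquad\text{whenever}\qquad N\le(2-\varepsilon)(n-9p).\tag{1.2}$$

A determinant estimate in the spirit of [1] gives an exponent of $1/\delta$ close to $2n/N$, which would suggest a gradual tradeoff between memory and stiffness. Inequality (1.2) rules this out. We then construct methods which show that the exponents of $p$ and $\delta$ and the factor 2 in (1.2) are best possible (Section 4). We close with the scope of these results (Section 5).

## 2. Associated matrix polynomials

We first specify the class of methods and then linearize them. Throughout the paper, $n\ge p+2$.

### 2.1. Continuous methods and their stiffness

An *$(N,p)$-method* has a state $z$ in a smooth $N$-dimensional manifold, an output $x(z)\in R^n$, and a dynamical system

$$\dot z=F(z,y_1,\dots,y_p),\qquad y_j=A\,q_j(z,y_1,\dots,y_{j-1}),\quad j=1,\dots,p.\tag{2.1}$$

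The maps $x$, $q_j$ and $F$ are $C^1$ on open sets containing all arguments that arise for $A\in\mathcal A_\delta$. They may depend on $n$ and $\delta$, but not on $A$. No symmetry or merit function is assumed, and workspace used within one evaluation is not counted in $N$.

An equilibrium is called *stable* if all eigenvalues of its Jacobian have negative real parts. The method is *correct* if, for every $A\in\mathcal A_\delta$,

(C1) there is a stable equilibrium;

(C2) an equilibrium $z$ is stable if and only if $x(z)$ is wanted.

Condition (C2) is the dynamical counterpart of the absence of spurious local minimizers [5, Lemma 2.4]. We say that the method is of *Krylov type* if, at each stable equilibrium, all the vectors $q_j$ are multiples of $x(z)$.

At a stable equilibrium with Jacobian eigenvalues $s_j$, put $L=\max_j|s_j|$ and $\rho=\min_j|\operatorname{Re}s_j|$. Taking extrema over all $A\in\mathcal A_\delta$ and all stable equilibria, we define

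$$S=\sup\frac L\rho,\qquad \bar S=\frac{\sup L}{\inf\rho}\ge S.\tag{2.2}$$

Both numbers are invariant under changes of coordinates and of the unit of time. An explicit Runge–Kutta scheme with constant step is stable only for steps $O(1/L)$, while the slowest mode decays in time $1/\rho$. Thus $S$ measures the number of steps when the step size is fitted to the matrix, and $\bar S$ when one step size serves the whole class.

### 2.2. Linearization

Let $\mathcal B$ denote the set of symmetric $d\times d$ matrices with spectrum in $E_\delta$. Part (ii) of the next lemma is a form of the internal model principle [2]; see [8] for its use in optimization.

**Lemma 2.1.** *For a correct $(N,p)$-method, there are an integer $d\ge n-p$ and real matrices $P,Q_j,R_j,C_{jl}$ such that the $N\times N$ matrix $J(B)$ defined by*

$$v_j=R_j\xi+\sum_{l<j}C_{jl}Bv_l,\qquad J(B)\xi=P\xi+\sum_{j=1}^pQ_jBv_j\tag{2.3}$$

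*has the following properties.*

(i) *If $B\in\mathcal B$, then $J(B)$ is the Jacobian at a stable equilibrium for some $A\in\mathcal A_\delta$.*

(ii) *For every real symmetric $B$, $\dim\ker J(B)\ge\dim\ker B$.*

*For a method of Krylov type, $d=n-1$.*

**Proof.** (i) Take a unit vector $u$ and the interior point $A_0=(I-uu^{\mathrm T})/2$ of $\mathcal A_\delta$. Let $z_0$ be a stable equilibrium for $A_0$. We work in a chart at $z_0$ and choose the sign of $u$ so that $x(z_0)=u$. Let $V$ be the span of the vectors $q_j$ at $z_0$, and put $W=V^\perp$ and $d=\dim W\ge n-p\ge2$. Any matrix that agrees with $A_0$ on $V$ produces the same $q_j$ and $y_j$ at $z_0$, and so has $z_0$ as an equilibrium.

We claim that $u\in V$. Otherwise, the projection $w_1$ of $u$ onto $W$ is nonzero. Choose $0\ne w_2\in W$ orthogonal to $w_1$, and hence to $u$. For small $\theta\ne0$, the matrix $A=A_0+\theta(w_1w_2^{\mathrm T}+w_2w_1^{\mathrm T})$ lies in $\mathcal A_\delta$ and has $z_0$ as a stable equilibrium. But $Au=\theta\|w_1\|^2w_2$, so $u$ is not an eigenvector of $A$. This contradicts (C2).

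It follows that $V$ is invariant under $A_0$, and that $d=n-1$ for a method of Krylov type. Identify $W$ with $R^d$ and put $A(B)=A_0|_V\oplus B$. For $B\in\mathcal B$, this matrix lies in $\mathcal A_\delta$ and $u$ is wanted. By (C2), $z_0$ is stable.

Now differentiate (2.1) at $z_0$ in a direction $\xi$. If the variation of $q_j$ has components $v_j'\in V$ and $v_j\in W$, then the variation of $y_j$ is $A_0v_j'+Bv_j$. The partial derivatives of $F$ and $q_j$ are evaluated at points independent of $B$. Induction on $j$ gives (2.3).

(ii) Let $B$ be an interior point of $\mathcal B$, let $w\in W$, and put $A_\theta=A(B)+\theta(wu^{\mathrm T}+uw^{\mathrm T})$. For small $\theta$, the implicit function theorem gives a $C^1$ curve $z(\theta)$ of stable equilibria with $z(0)=z_0$. The chain rule, used as above, yields

$$J(B)z'(0)+K(B)w=0,$$

where the entries of $K(B)$ are polynomials in those of $B$.

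By (C2), $x(z(\theta))$ is a wanted vector of $A_\theta$. Differentiating the eigenvalue equation and projecting onto $W$, we get $w+BXz'(0)=0$, where $X$ is the $W$-component of the derivative of $x$ at $z_0$. Hence

$$XJ(B)^{-1}K(B)=B^{-1}.\tag{2.4}$$

This rational identity holds on an open set. It therefore holds on the dense set of all symmetric $B$ with $\det B\,\det J(B)\ne0$.

Let $B$ tend, within this set, to a matrix $B_0$ of nullity $k$. Then $k$ singular values of $B^{-1}$ tend to infinity. Since $K(B)$ stays bounded, (2.4) forces at least $k$ singular values of $J(B)^{-1}$ to do the same. Thus $J(B_0)$ has nullity at least $k$. □

The sign argument in the next proof is familiar from integral control [9].

**Corollary 2.2.** *Every correct $(N,p)$-method has $N\ge n-p$ and $p\ge2$.*

**Proof.** The first claim is Lemma 2.1(ii) with $B=0$. If $p=1$, then $J(\operatorname{diag}(t,1,\dots,1))$ is a constant matrix plus $t$ times a matrix of rank at most one. Its determinant is affine in $t$ and vanishes at $t=0$, so it takes opposite values at $t=\pm1$. But stability requires the sign $(-1)^N$ at both points. □

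For $m\ge1$ and $\kappa\ge1$, an *$(m,\kappa)$-family* is a real $N\times N$ matrix polynomial $M(t_1,\dots,t_m)$ of total degree at most $p$ such that

(F1) on $E_\delta^m$, each eigenvalue $s$ of $M$ satisfies $|s|\le1$ and $\operatorname{Re}s\le-1/\kappa$;

(F2) at a real point with $k$ zero coordinates, $\dim\ker M\ge k$.

**Theorem 2.3.** *Consider a correct $(N,p)$-method, and let $d$ be as in Lemma 2.1.*

(i) *If $\bar S<\infty$, there is a $(d,\bar S)$-family.*

(ii) *If $S<\infty$ and $n>9p$, there is an $(n-9p,S)$-family.*

*If the Jacobians at all stable equilibria have real spectra, these families have real spectra on $E_\delta^m$.*

**Proof.** (i) Divide $J(\operatorname{diag}(t_1,\dots,t_d))$ by the number $\sup L$ in (2.2).

(ii) We keep the fastest eigenvalue fixed by freezing a small block of $B$. Let $B_*$ maximize the spectral radius of $J(B)$ over the compact set $\mathcal B$, with maximum $L_*$. Choose a complex eigenpair $J(B_*)\xi=s\xi$ with $|s|=L_*$, and let $v_1,\dots,v_p$ be the corresponding vectors in (2.3).

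Let $\Pi_\pm$ be the positive and negative spectral projections of $B_*$. Define $U_\pm$ as the span of the real and imaginary parts of all $\Pi_\pm v_j$ and $B_*\Pi_\pm v_j$. Then $U=U_+\oplus U_-$ has dimension at most $8p$. The compression $B_U$ of $B_*$ to $U$ is the direct sum of the compressions to $U_+$ and $U_-$, so its spectrum lies in $E_\delta$. Moreover, $B_Uv_j=B_*v_j$ for all $j$. By (2.3),

$$J(B_U\oplus B')\xi=s\xi$$

for every $B'$ on $U^\perp$.

Since $\dim U^\perp\ge m:=n-9p$, we may set

$$M(t_1,\dots,t_m)=L_*^{-1}J\big(B_U\oplus\operatorname{diag}(t_1,\dots,t_m,1,\dots,1)\big).$$

Its spectral radius is exactly 1 on $E_\delta^m$. Now (F1) follows from the definition of $S$, and (F2) from Lemma 2.1(ii). The last assertion is clear from both constructions. □

## 3. Lower bounds

Let $M$ be an $(m,\kappa)$-family. For a sign vector $\sigma\in\{-1,1\}^m$ and a scalar $t$, write

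$$\chi_\sigma(s,t)=\det\big(sI-M(t\sigma)\big).$$

By (F1), $\chi_\sigma(s,t)>0$ for $s\ge0$ and $t\in E_\delta$.

### 3.1. Bounds for arbitrary state dimension

**Lemma 3.1.** *Let $0<\alpha\le1/2$, and let $f$ be a polynomial of degree at most $k$ with values in a finite-dimensional complex normed space. Then, for all complex $t$,*

$$\|f(t)\|\le e^{2k(\alpha+|t|)}\max_{E_\alpha}\|f\|.$$

*For square matrices, the same holds with the spectral radius in place of the norm.*

**Proof.** For scalar $f$, the Bernstein–Walsh inequality [11] states that $|f(t)|\le e^{k\mathcal G(t)}\max_{E_\alpha}|f|$, where $\mathcal G$ is the Green function of the complement of $E_\alpha$ with pole at infinity. With $w=(\alpha^2-t^2)/(1-\alpha^2)$, we have

$$\mathcal G(t)=\max_\pm\log\big|\sqrt{1+w}\pm\sqrt w\big|\le\operatorname{arsinh}\sqrt{|w|}\le2(\alpha+|t|).$$

For vector-valued $f$, compose with a norming linear functional. For the spectral radius, apply the scalar case to $\operatorname{tr}f(t)^j$, and recall that $\limsup_j|\operatorname{tr}Y^j|^{1/j}$ is the spectral radius of $Y$. □

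In particular, if $p\delta\le1$, the eigenvalues $s_j$ of $M(t\sigma)$ satisfy

$$|s_j|\le e^4\qquad\text{for all complex }|t|\le1/p.\tag{3.1}$$

To exploit the two sides of the spectrum, we sum characteristic polynomials over signs. This device is known from the work of Godsil and Gutman [4] on matching polynomials.

**Lemma 3.2.** *For every constant $\omega$, the polynomial $\sum_\sigma\chi_\sigma(\omega t^2,t)$ is even and divisible by $t^{2m}$.*

**Proof.** Let $s^kt_1^{\beta_1}\cdots t_m^{\beta_m}$ occur in $\det(sI-M(t_1,\dots,t_m))$, and suppose that exactly $l$ of the $\beta_j$ are nonzero. Set the other $m-l$ variables to zero. By (F2), the determinant becomes divisible by $s^{m-l}$, so $k\ge m-l$. The monomial survives summation over $\sigma$ only if every $\beta_j$ is even. Its degree in $t$ is then the even number $2k+\sum_j\beta_j\ge2k+2l\ge2m$. □

The following preliminary estimates use standard ideas. Parts (i) and (ii) are gain margin bounds of the kind found in [12]. Part (iii) combines Lemma 3.2 with the determinant argument of [1].

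**Theorem 3.3.** *Every $(m,\kappa)$-family satisfies*

(i) $\kappa\ge1/(32p\delta)$;

(ii) $\kappa\ge(p\delta)^{-2}$*, if $M$ has real spectrum on $E_\delta^m$;*

(iii) $\kappa\ge e^{-4}(p\delta)^{-2m/N}$.

**Proof.** Let $\psi$ be a scalar polynomial of degree $k$. By (F2), $\psi(0)$ is an eigenvalue of $\psi(M(0))$. Lemma 3.1, applied to $\psi(M(t,\dots,t))$, gives

$$|\psi(0)|\le e^{2kp\delta}\max|\psi(s)|,\tag{3.2}$$

where $s$ runs over the eigenvalues of $M$ on $E_\delta^m$.

(i) Take $\psi(s)=1+w+w^2$ with $w=s/4$. Put $r=|w|\le1/4$ and $a=-\operatorname{Re}w\in[1/(4\kappa),1/4]$. Then

$$|\psi(s)|^2=1-2a+4a^2-r^2+r^4-2ar^2\le1-a\le e^{-1/(4\kappa)}.$$

Thus (3.2) gives $1/(8\kappa)\le4p\delta$.

(ii) Let $\kappa'>\kappa$, and let $\psi$ be the Chebyshev polynomial of degree $k$ for $[-1,-1/\kappa']$, with maximum modulus 1 there. Then

$$|\psi(0)|\ge\frac12\left(\frac{\sqrt{\kappa'}+1}{\sqrt{\kappa'}-1}\right)^k\ge\frac12e^{2k/\sqrt{\kappa'}}.$$

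Use (3.2), and let $k\to\infty$ and $\kappa'\to\kappa$.

(iii) We may assume $p\delta\le1$. The polynomial $2^{-m}\sum_\sigma\chi_\sigma(0,t)$ is divisible by $t^{2m}$. It is bounded by $e^{4N}$ for $|t|\le1/p$, and is at least $\kappa^{-N}$ at $t=\delta$. The Schwarz lemma gives $\kappa^{-N}\le e^{4N}(p\delta)^{2m}$. □

### 3.2. The bound below the threshold

We now raise the exponent $2m/N$ to 2 for all $N<2m$. Along a suitable parabola, each $\chi_\sigma$ has $2N$ zeros in the disc $|t|\le1/p$. We show that stability keeps almost half of them away from the origin. This will conflict with the zero of order $2m$ in Lemma 3.2.

Fix $0<\varepsilon\le1$ and define

$$\eta=\frac\varepsilon{100},\qquad\omega=\frac{e^4p^2}{\eta^2},\qquad r_0=\sqrt{\frac\eta{\omega\kappa}},\qquad r_1=\eta^{3/2}r_0=\frac{\eta^3}{e^2p\sqrt\kappa},$$

$$f_\sigma(t)=\chi_\sigma(\mathrm i\omega t^2,t),\qquad h_\sigma(t)=\chi_\sigma(\omega t^2,t).$$

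In the next two lemmas we assume

$$r_1\ge2\delta/\eta^2.\tag{3.3}$$

Then $\delta<2\delta/\eta\le\eta r_1<r_1<r_0<1/p$, so (3.1) applies. We repeatedly use the estimate $|\log(1-w)|\le1.01|w|$ for complex $|w|\le0.01$.

**Lemma 3.4.** *Assume* (3.3)*, and let $f$ be $f_\sigma$ or $h_\sigma$. In the disc $|t|\le1/p$,*

$$f(t)=\gamma\,e^{g(t)}\prod_{j=1}^{2N}(t-\tau_j),\tag{3.4}$$

*where $\gamma\ne0$ is a constant and $g$ is analytic with $|g|\le3\eta N$.*

**Proof.** Write $f(t)=\chi_\sigma(\omega't^2,t)$, where $|\omega'|=\omega$. For $\eta/p<|t|\le1/p$, (3.1) gives $|s_j/(\omega't^2)|\le\eta^2/(p|t|)^2<1$. In this annulus,

$$f(t)=(\omega't^2)^Ne^{\ell(t)},\qquad\ell(t)=\sum_{j=1}^N\log\Big(1-\frac{s_j}{\omega't^2}\Big).$$

The function $\ell$ is single-valued and continuous, because it is symmetric in the eigenvalues. By the argument principle, $f$ has exactly $2N$ zeros $\tau_j$ in the disc, and all satisfy $|\tau_j|\le\eta/p$.

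This gives (3.4) with $\gamma=(\omega')^N$. After adding a multiple of $2\pi\mathrm i$ to $g$, we have

$$g(t)=\ell(t)-\sum_j\log(1-\tau_j/t)\qquad\text{on }|t|=1/p.$$

There $|g|\le1.01(\eta^2+2\eta)N\le3\eta N$. The maximum principle extends this bound to the disc. □

**Lemma 3.5.** *Assume* (3.3)*, and put $\nu=\lfloor(1+7\eta)N\rfloor$. For each $\sigma$, there is a complex polynomial $P_\sigma$ of degree at most $\nu$ such that*

$$e^{-6\eta N}|P_\sigma(t)|\le h_\sigma(t)\le e^{6\eta N}|P_\sigma(t)|\qquad\text{for real }t\text{ with }\delta\le|t|\le r_1.\tag{3.5}$$

**Proof.** For $t\in E_\delta$, the numbers $\mathrm i\omega t^2-s_j$ lie in the open right half-plane. Hence

$$\Theta(t)=\sum_{j=1}^N\operatorname{Arg}(\mathrm i\omega t^2-s_j)$$

is a continuous argument of $f_\sigma(t)$ on $E_\delta$.

At $t=\pm1/p$ we have $|s_j|\le\eta^2\omega t^2$, so $\Theta\ge N(\pi/2-1.01\eta^2)$. At $t=\pm r_0$ we have $\omega t^2=\eta/\kappa\le\eta|s_j|$, so each term differs from $\operatorname{Arg}(-s_j)$ by at most $1.01\eta$. The angles $\operatorname{Arg}(-s_j)$ sum to zero because $M$ is real. Therefore

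$$\big[\Theta(1/p)-\Theta(r_0)\big]+\big[\Theta(-1/p)-\Theta(-r_0)\big]\ge N(\pi-4\eta).\tag{3.6}$$

The left side is the change in the argument of $f_\sigma(t)f_\sigma(-t)$ as $t$ runs from $r_0$ to $1/p$. Factor $f_\sigma$ as in (3.4), and let $\Delta_j$ be the corresponding change in the argument of $t^2-\tau_j^2$. The exponential factors contribute at most $12\eta N$. So (3.6) yields

$$\sum_{j=1}^{2N}\Delta_j\ge N(\pi-16\eta).$$

The point $t^2-\tau_j^2$ moves along a straight segment that avoids zero, and hence $\Delta_j<\pi$. Call $\tau_j$ *small* if $|\tau_j|\le\sqrt\eta\,r_0$, and *large* otherwise. For a small zero, $|\tau_j^2/t^2|\le\eta$, and so $\Delta_j\le2.02\eta$. If $k$ zeros are large, then

$$k\pi+4.04\eta N\ge N(\pi-16\eta).$$

Thus $k\ge(1-7\eta)N$, and at most $\nu$ zeros are small.

Define

$$P_\sigma(t)=\gamma\prod_{\text{large}}\tau_j\prod_{\text{small}}(t-\tau_j).$$

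Let $t$ be real with $\delta\le|t|\le r_1$. Each large zero satisfies $|t/\tau_j|\le\eta$, so $\big|\log|f_\sigma/P_\sigma|\big|\le5.02\eta N$. Also $\omega t^2\le\eta^4|s_j|$, so comparing the factors $\omega t^2-s_j$ and $\mathrm i\omega t^2-s_j$ gives $\big|\log|h_\sigma/f_\sigma|\big|\le2.02\eta^4N$. Since $h_\sigma(t)>0$, (3.5) follows. □

**Theorem 3.6.** *Let $0<\varepsilon\le1$. Every $(m,\kappa)$-family with $N\le(2-\varepsilon)m$ satisfies*

$$\kappa\ge\frac{c\,\varepsilon^{10}}{(p\delta)^2},\qquad c=10^{-23}.$$

**Proof.** If (3.3) fails, then $\kappa>\eta^{10}/(4e^4p^2\delta^2)$, which implies the claim. So we assume (3.3) and derive a contradiction. The hypothesis gives $2m\ge N(1+\varepsilon/2)=N(1+50\eta)$, whence

$$2m-\nu\ge43\eta N.\tag{3.7}$$

By Lemma 3.2,

$$\sum_\sigma h_\sigma(t)=t^{2m}G(t),$$

where $G$ is an even polynomial, positive on $E_\delta$. We compare the two positive numbers

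$$\mu_0=\max_{\delta\le t\le\delta/\eta}G(t),\qquad\mu_1=\max_{\eta r_1\le t\le r_1}G(t).$$

All vectors indexed by $\sigma$ will carry the $l_1$-norm.

First we bound $\mu_1$ from above. The vector $Y(w)=\big(w^\nu P_\sigma(\delta/w)\big)_\sigma$ is a polynomial in $w$ of degree at most $\nu$. By (3.5), for real $t$ with $\delta\le|t|\le r_1$, the numbers

$$\|Y(\delta/t)\|\qquad\text{and}\qquad\delta^\nu|t|^{2m-\nu}G(t)$$

agree within a factor $e^{6\eta N}$. The set $w\in E_\eta$ corresponds to $\delta\le|t|\le\delta/\eta$. For $t\in[\eta r_1,r_1]$ we have $t\ge2\delta/\eta$, so $|w|\le\eta/2$. Lemma 3.1, applied to $Y$ with $\alpha=\eta$, therefore costs a factor at most $e^{3\eta\nu}\le e^{4\eta N}$. We obtain

$$(2\delta/\eta)^{2m-\nu}\mu_1\le e^{16\eta N}(\delta/\eta)^{2m-\nu}\mu_0.\tag{3.8}$$

Next we bound $\mu_0$ from above. By Lemma 3.4, $h_\sigma=e^{g_\sigma}H_\sigma$ in the disc $|t|\le1/p$, where $H_\sigma$ is a polynomial of degree $2N$ and $|g_\sigma|\le3\eta N$. Apply Lemma 3.1 with $\alpha=1/2$ to $\big(H_\sigma(r_1w)\big)_\sigma$. For complex $|t|=r_1$, this gives

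$$r_1^{2m}|G(t)|\le\sum_\sigma|h_\sigma(t)|\le e^{6N+6\eta N}\max_{t'\in r_1E_{1/2}}\sum_\sigma h_\sigma(t')\le e^{7N}r_1^{2m}\mu_1.$$

Hence $|G|\le e^{7N}\mu_1$ throughout the disc $|t|\le r_1$.

Since $G$ is even, the substitution

$$t^2=r_1^2\big(\eta^2+(1-\eta^2)\zeta^2\big)$$

turns it into a polynomial $\Gamma(\zeta)$. We have $|\Gamma|\le\mu_1$ on $[-1,1]$ and $|\Gamma|\le e^{7N}\mu_1$ on the unit circle. In the upper half of the unit disc, the harmonic measure of the semicircle at $\mathrm iy$ is $(4/\pi)\arctan y$. As $\log|\Gamma|$ is subharmonic,

$$|\Gamma(\mathrm iy)|\le e^{28Ny/\pi}\mu_1,\qquad0\le y<1.$$

The interval $[0,\eta r_1]$ contains $[\delta,\delta/\eta]$ and corresponds to $\zeta=\mathrm iy$ with $0\le y\le\eta/\sqrt{1-\eta^2}$. Consequently,

$$\mu_0\le e^{9\eta N}\mu_1.\tag{3.9}$$

Inequalities (3.8) and (3.9) give $(2m-\nu)\log2\le25\eta N$. This contradicts (3.7), because $43\log2>29$. □

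We can now state the result for continuous methods.

**Theorem 3.7.** *Consider a correct $(N,p)$-method on $\mathcal A_\delta$, where $n\ge p+2$. Let $0<\varepsilon\le1$ and $c=10^{-23}$.*

(i) *If $N\le(2-\varepsilon)(n-9p)$, then $S\ge c\,\varepsilon^{10}(p\delta)^{-2}$.*

(ii) *If $N\le(2-\varepsilon)(n-p)$, or if the method is of Krylov type and $N\le(2-\varepsilon)(n-1)$, then $\bar S\ge c\,\varepsilon^{10}(p\delta)^{-2}$.*

(iii) *If $n>9p$, then $S\ge1/(32p\delta)$ for every $N$. If, in addition, the Jacobians at all stable equilibria have real spectra, then $S\ge(p\delta)^{-2}$.*

**Proof.** Apply Theorems 3.3 and 3.6 to the families of Theorem 2.3. □

The last case of (iii) includes every correct method that is the gradient flow of a $C^2$ merit function in some Riemannian metric.

The argument also covers stationary iterations $z_{k+1}=F(z_k,y_1,\dots,y_p)$. For these, we read (C1) and (C2) with fixed points in place of equilibria, and call a fixed point stable if its Jacobian has spectral radius below 1.

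**Corollary 3.8.** *Suppose that a correct $C^1$ stationary iteration satisfies one of the hypotheses of Theorem 3.7*(ii)*. If its Jacobians at all stable fixed points have spectral radius at most $\theta<1$, then*

$$1-\theta\le2c^{-1}\varepsilon^{-10}(p\delta)^2.$$

**Proof.** The proof of Lemma 2.1 applies to $F-z$ in a chart, because stability is again an open condition that makes the Jacobian $J(B)$ of $F-z$ nonsingular. Then $\frac12J(\operatorname{diag}(t_1,\dots,t_d))$ is a $(d,2/(1-\theta))$-family. Apply Theorem 3.6. □

## 4. Methods attaining the bounds

### 4.1. The Golub–Liao system

Take the system (3.31) of [5] for the interval $[-\delta/2,\delta/2]$, with its shift constant equal to 2. This value meets the requirement of [5] for all $A\in\mathcal A_\delta$. On the region $\|x\|>1/3$, which contains all nonzero equilibria, the system reads

$$\dot x=\frac{Dx}{\|Dx\|}-x,\qquad D=(5+\delta^2/2)I-2A^2.\tag{4.1}$$

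Its equilibria are the unit eigenvectors of $D$. At one with eigenvalue $\gamma$, the Jacobian has the eigenvalues $-1$ and $\gamma_j/\gamma-1$, where the $\gamma_j>0$ are the other eigenvalues of $D$. So exactly the wanted vectors are stable. For them, $\gamma\le6$ and $\gamma-\gamma_j\ge3\delta^2/2$.

Thus (4.1) is a correct $(n,2)$-method of Krylov type with $\bar S\le4\delta^{-2}$. By Theorem 3.7, no correct method with two products and at most $(2-\varepsilon)(n-18)$ variables improves on its ratio $S$ by more than a factor depending only on $\varepsilon$.

### 4.2. Methods with $p$ products

The following construction combines two standard tools, a Fejér-type polynomial filter and the damping of [10]. Let $2\le p\le1/\delta$, $k=\lfloor p/2\rfloor$ and $\beta=(p\delta)^2/180$. Define an even polynomial $\varphi$ of degree $2k$ by

$$\varphi(\sin\theta)=\frac1k\sum_{j=1}^k\sin^2j\theta.$$

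**Lemma 4.1.** *We have $0\le\varphi\le1$ on $[-1,1]$. If $\lambda'\in E_\delta$ and $|\lambda|\le\delta/2$, then $\varphi(\lambda')-\varphi(\lambda)\ge\beta$.*

**Proof.** The first claim is clear. Put $a_k=k^{-1}\sum_{j=1}^kj^2\in[k^2/3,k^2]$. From $|\sin j\theta|\le j|\sin\theta|$ we get $\varphi(\lambda)\le a_k\delta^2/4$.

Write $|\lambda'|=\sin\theta$ with $\delta\le\theta\le\pi/2$. If $k\theta\le\pi/2$, then $\sin j\theta\ge2j\delta/\pi$, so $\varphi(\lambda')\ge0.4a_k\delta^2$. Otherwise,

$$\sum_{j=1}^k\cos2j\theta\le\frac1{2\sin\theta}\le\frac\pi{4\theta}<\frac k2,$$

so $\varphi(\lambda')\ge1/4\ge a_k\delta^2$. In both cases the difference is at least $0.15a_k\delta^2$. This is at least $\beta$, since $k\ge p/3$. □

Put $\Phi=\varphi(A)$ and $e(x)=\Phi x-(x^{\mathrm T}\Phi x)x$. We consider two methods with output $x$. The first is defined on the unit sphere, and the second on its tangent bundle $\{(x,v):\|x\|=1,\ x^{\mathrm T}v=0\}$.

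*Merit functions:*

$$x^{\mathrm T}\Phi x\qquad\text{and}\qquad x^{\mathrm T}\Phi x+\|v\|^2.$$

*Dynamical systems:*

$$\dot x=-e(x),\tag{4.2}$$

$$\dot x=v,\qquad\dot v=-e(x)-2\sqrt\beta\,v-\|v\|^2x.\tag{4.3}$$

Both vector fields are tangent to their state spaces. The merit functions have derivatives $-2\|e(x)\|^2$ and $-4\sqrt\beta\|v\|^2$ along solutions, so both are also continuous methods in the sense of [5].

**Theorem 4.2.** *Let $2\le p\le1/\delta$.*

(i) *System* (4.2) *is a correct $(n-1,p)$-method of Krylov type, with real Jacobian spectra at its equilibria and $\bar S\le180(p\delta)^{-2}$.*

(ii) *System* (4.3) *is a correct $(2n-2,p)$-method of Krylov type with $\bar S\le14(p\delta)^{-1}$.*

**Proof.** The vector $\Phi x$ is obtained from the products with $q_j=A^{j-1}x$, $j\le p$. The equilibria are the unit eigenvectors $x$ of $\Phi$, with $v=0$ in (4.3). If $\Phi x=\mu x$, the linearized equations on $x^\perp$ are

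$$\dot\xi=-(\Phi-\mu I)\xi\qquad\text{and}\qquad\ddot\xi+2\sqrt\beta\,\dot\xi+(\Phi-\mu I)\xi=0.$$

By Lemma 4.1, the smallest eigenvalue of $\Phi$ is simple and its unit eigenvectors are the wanted vectors. If $x$ is not wanted, then $\Phi-\mu I$ has a negative eigenvalue on $x^\perp$, and both linearizations have a positive eigenvalue.

If $x$ is wanted, each eigenvalue $\gamma$ of $\Phi-\mu I$ on $x^\perp$ lies in $[\beta,1]$. The Jacobian eigenvalues are $-\gamma$ for (4.2). For (4.3) they are $-\sqrt\beta\pm\mathrm i\sqrt{\gamma-\beta}$, with modulus $\sqrt\gamma\le1$. Hence $\bar S\le1/\beta$ and $\bar S\le1/\sqrt\beta$, respectively. □

Adding variables governed by $\dot w=-w$ preserves these bounds. Table 1 collects Corollary 2.2 and Theorems 3.7 and 4.2.

Table 1. Order of the least ratio $S$ of a correct $(N,p)$-method, for $n>9p$, $2\le p\le1/\delta$ and fixed $\varepsilon$

| State dimension | Least $S$ |
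|---|---|
| $N<n-p$ | no correct method |
| $n-1\le N\le(2-\varepsilon)(n-9p)$ | $(p\delta)^{-2}$ |
| $N\ge2n-2$ | $(p\delta)^{-1}$ |
| $N\ge n-1$, real Jacobian spectra | $(p\delta)^{-2}$ |

For methods of Krylov type and the ratio $\bar S$, the threshold is exact. Fix $p\ge2$ and $n\ge p+2$, and let $\delta\to0$. Theorem 3.7(ii) with $\varepsilon=1/(n-1)$ shows that $2n-3$ variables force $\bar S=\Omega(\delta^{-2})$. With one more variable, (4.3) gives $\bar S=O(\delta^{-1})$.

## 5. Conclusions

For correct methods with a fixed number $p\ge2$ of products, the squared gap of the Golub–Liao system cannot be removed by a better vector field or by partial memory. An improved exponent requires both $2n-O(p)$ state variables and nonreal Jacobian eigenvalues. A damped second-order system then attains the best possible exponent.

The bounds concern the linearization of autonomous $C^1$ systems and stationary iterations. They do not bound the number of products used by time-varying algorithms such as the Lanczos method [3]. Condition (C2) also excludes methods that have a correct output at an equilibrium which is not linearly stable, as can happen with block methods or adaptively tuned parameters.

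We have not optimized the constant $c$ or the power of $\varepsilon$; for $N$ close to $n$, Theorem 3.3(iii) gives nearly the same exponent with a moderate constant. We do not know whether the factor $\varepsilon^{10}$ can be removed. The exact position of the threshold for $S$, between $2n-18p$ and $2n-2$, also remains open.
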